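\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\h}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem*{fact}{Fact}

\title{Data driven semi-supervised learning in low dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph-based semi-supervised learning is sensitive to the bandwidth of the Gaussian kernel used to build the graph. Balcan and Sharma showed that learning this one number from past instances, with $n$ points per instance and min-cut labeling, has pseudo-dimension $\Theta(n)$. Their hard instances consist of nearly equidistant points, which cannot occur in low dimension. We study how far the bound improves when the data lie in $\R^D$ for a fixed $D$.

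The answer depends on the spread of the data, the ratio of the largest distance to the smallest. For polynomial spread, the pseudo-dimension is $\tilde\Theta(\sqrt n)$ for every fixed $D\ge3$. Without a bound on the spread, we construct instances that force it up to $n^{1-O(1/D)}$, so low dimension alone gives almost no improvement. Both lower bounds hold with a constant gap in the loss, and so bound the sample complexity of every learning algorithm. The three-dimensional construction also works for nearest neighbor graphs of constant degree, where it refutes a published logarithmic upper bound.
\end{abstract}

\section{Introduction}

A standard way to learn from a few labeled and many unlabeled examples is to join similar examples by heavy edges, and then find a cheap cut that separates the two labeled classes \cite{bc}. The usual edge weights are Gaussian, and the predictions can change completely with their bandwidth. Balcan and Sharma \cite{bs} proposed learning the bandwidth from past instances of the same application. They proved that the resulting loss functions have pseudo-dimension $\Theta(n)$ on instances with $n$ points. This is a high price for one real parameter: the guarantee asks for about as many training instances as there are points in each of them.

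In their lower bound all squared distances lie between $1.5$ and $1.6$. By a volume argument, such a configuration needs dimension $\Omega(\log n)$. Graph-based methods, on the other hand, are usually motivated by data with few degrees of freedom. One might hope that on such data the bandwidth is as easy to learn as the threshold of an unweighted graph, which has pseudo-dimension $\Theta(\log n)$ \cite{bs}.

{\bf Problem formulation}: An instance is a set of at most $n$ points in $\R^D$, some of them labeled. For a bandwidth $\sigma>0$, the complete graph $G(\sigma)$ has weights $w(u,v)=e^{-|u-v|^2/\sigma^2}$. The unlabeled points are classified by a minimum cut that respects the given labels, and the loss is the fraction of them that are misclassified. The learner sees instances drawn from an unknown distribution and must choose a $\sigma$ with nearly optimal expected loss. How many instances are needed when $D$ is a constant?

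\subsection{Our results}

Table \ref{table:results} lists the bounds. The {\it spread} of an instance is the ratio of its largest pairwise distance to its smallest.

\begin{table}[h]
\centering
\begin{tabular}{l|c|c}
Instances & Lower bound & Upper bound\\\hline
Arbitrary metric & $\Omega(n)$ \cite{bs} & $O(n)$ \cite{bs}\\
$\R^D$, $D\ge3$, polynomial spread & $\Omega(\sqrt n)$ (Theorem \ref{thm:three}) & $\tilde O(\sqrt n)$ (Theorem \ref{thm:upper})\\
$\R^D$, $D\ge6$, any spread & $\Omega(n^{1-1/\lfloor D/3\rfloor})$ (Theorem \ref{thm:spread}) & $O(n)$ \cite{bs}
\end{tabular}
\caption{Pseudo-dimension of bandwidth selection for the min-cut objective. The dimension $D$ is fixed, and $\tilde O$ hides powers of $\log n$.}
\label{table:results}
\end{table}

{\bf Bounded spread}: For instances of spread at most $\Phi$ in fixed dimension, we prove an upper bound of $\tilde O(\sqrt{n\log 2\Phi})$. It holds for the exact minimum cut of the complete graph, over all $\sigma>0$, with no smoothness assumption. A construction in $\R^3$ with spread at most $2n$ gives the lower bound $\Omega(\sqrt n)$. For such data the result of \cite{bs} can therefore be improved quadratically and no further.

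{\bf Unrestricted spread}: The assumption on the spread cannot be dropped. The pseudo-dimension is $\Omega(n^{2/3})$ in $\R^9$, and for every $\epsilon>0$ it is $\Omega(n^{1-\epsilon})$ in dimension $O(1/\epsilon)$.

{\bf Sample complexity}: Pseudo-dimension counts arbitrarily small changes in the loss, so a lower bound on it need not limit learning. In our instances the loss moves from below $1/4$ to above $3/4$. As a result, the optimal number of training instances for excess loss $\epsilon$ is $\tilde\Theta(\sqrt n/\epsilon^2)$ in the second row of the table, and at least $n^{1-O(1/D)}/\epsilon^2$ in the third (Theorem \ref{thm:samples}).

{\bf Key challenges}: The graph is complete in every dimension. Long edges are very light, but they cannot be discarded, because the short edges may cancel exactly and leave the decision to the long ones. Our upper bound handles this by reconstructing a cut one distance scale at a time, using $\tilde O(\sqrt n)$ bits in all when the spread is polynomial. Our strongest lower bound exploits the same cancellation. It hides a point from a large group of other points by placing a single oppositely labeled image at the same distance from each of them.

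We do not determine the powers of $\log n$, the correct bound for $D\le2$, or whether fixed dimension alone guarantees a bound of $o(n)$.

\subsection{Related work}

{\it Learning the graph}: Gupta and Roughgarden \cite{gr} formalized algorithm selection as a learning problem, and Balcan and Sharma \cite{bs} applied this view to graph construction. Their Theorems 17 and 18 are the closest earlier results. Later work treats combinations of metrics for the harmonic objective \cite{bns} and the hyperparameters of label propagation on a given graph \cite{dhs}. Sharma \cite{sharma} shows that the minimum cut changes polynomially often in expectation when the pairwise distances are independent with bounded densities. Sharma and Jones \cite{sj} consider nearest neighbor graphs, which we discuss in Section \ref{sec:knn}. We know of no earlier bound for this problem that uses the dimension of the data.

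{\it Parametric minimum cuts}: Carstensen \cite{carstensen} showed that a minimum cut can change exponentially often when the capacities are affine in one parameter; see also Mulmuley \cite{mulmuley}. Our lower bounds follow this line of work, and in particular \cite{bs}, in making pairs of oppositely labeled nodes run through all binary strings. What is new is the realization of this mechanism by points in fixed dimension.

{\it Techniques}: Deducing exact information about an optimum from rounded costs goes back to Tardos \cite{tardos}. Recording that information as a preorder is the approach of Iwata, Fleischer and Fujishige \cite{iff} to submodular minimization. We combine these ideas with the halving algorithm \cite{littlestone} and with local polynomial expansions of the kind used in the fast Gauss transform \cite{gs}. The cancellation in Theorem \ref{thm:spread} is modeled on the method of images in electrostatics.

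\section{Notation and definitions}\label{sec:notation}

An instance is a set $V=L\cup U$ of at most $n$ distinct points of $\R^D$, where $n\ge2$, with given labels in $\{\pm1\}$ on $L$ and target labels on $U$. We write $t=1/\sigma^2$ throughout, so that $w(u,v)=e^{-t|u-v|^2}$. A {\it labeling} is a vector $s\in\{\pm1\}^V$ that agrees with the given labels on $L$. Its cost is the total weight of the pairs $\{u,v\}$ with $s_u\ne s_v$, and a {\it minimum cut} is a labeling of least cost. Ties are broken by a fixed order on labelings.

Flipping the labels of a set $A\subseteq U$ cannot improve a minimum cut $s$. So if $s$ takes a single value $s_A$ on $A$, then
\begin{equation}\label{eq:flip}
s_A\sum_{u\in A}\sum_{v\notin A}w(u,v)s_v\ge0 .
\end{equation}
We call the double sum the {\it pull} on $A$.

Each bandwidth defines a loss function on instances. Let $\h_\sigma(D,\Phi)$ be the class of these functions for $\sigma>0$, on the instances in $\R^D$ of spread at most $\Phi$. We allow $\Phi=\infty$.

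\begin{defn} Pseudo-dimension \cite{ab}. A class $\h$ of real functions pseudo-shatters $X_1,\dots,X_N$ if there are thresholds $r_1,\dots,r_N$ such that the sets $\{i: f(X_i)>r_i\}$, for $f\in\h$, include every subset of $\{1,\dots,N\}$. The pseudo-dimension is the largest such $N$.
\end{defn}

Our lower bounds establish a stronger property.

\begin{defn} Strong shattering. Instances $X_1,\dots,X_N$ are strongly shattered if for every $b\in\{\pm1\}^N$ there is a bandwidth $\sigma_b$ at which each $X_i$ has a unique minimum cut, and this cut gives the label $b_i$ to at least $3/4$ of the unlabeled points of $X_i$.
\end{defn}

With all target labels $+1$ and all thresholds $1/2$, strongly shattered instances are pseudo-shattered. We also use the following classical fact; see \cite[Lemma 26]{bs}.

\begin{fact}
A function $\sum_{i=1}^m a_ie^{b_it}$ with real $a_i,b_i$ either vanishes identically or has fewer than $m$ real zeros.
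\end{fact}

\section{General tools for parameterized minimum cuts}\label{sec:tools}

Our first tool says that the nearly optimal solutions of a cut problem always share a simple constraint. It lets us learn about an exact minimum cut from rounded weights.

Let $\preceq$ be a preorder on a nonempty set of at most $n$ elements. Its {\it classes} are the maximal sets of mutually related elements. We write $u\parallel v$ if $u$ and $v$ are incomparable. A $0/1$ vector $z$ is {\it monotone} if $u\preceq v$ implies $z_u\le z_v$. A monotone vector has a single value $z_A$ on each class $A$.

\begin{lemma}\label{lem:round}
For monotone $z$, let
\[E(z)=\sum_{\{u,v\}:\,u\parallel v}w_{uv}|z_u-z_v|-\sum_A h_Az_A,\]
where $w_{uv}\ge0$ and some coefficient $w_{uv}$ or $h_A$ has absolute value at least $1$. Let $\cS$ be the set of monotone $z$ with $E(z)\le\min E+n^{-5}$. Then either some coordinate $z_u$ is constant on $\cS$, or there is a pair $u\not\preceq v$ such that $z_u\le z_v$ for all $z\in\cS$.
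\end{lemma}

\begin{proof}
Identify monotone vectors with upward closed sets, and put $e=E-\min E\ge0$. For upward closed $X$ and $Y$,
\begin{equation}\label{eq:submod}
e(X)+e(Y)-e(X\cap Y)-e(X\cup Y)=2\sum_{\substack{u\in X\setminus Y,\ v\in Y\setminus X}}w_{uv}\ge0,
\end{equation}
where every pair in the sum is incomparable. Hence $e(X\cap Y)$ and $e(X\cup Y)$ are at most $e(X)+e(Y)$.

Suppose that both alternatives fail. Then each $u$ lies in some member of $\cS$ and outside another, and whenever $u\not\preceq v$ some member contains $u$ but not $v$. So the empty set and each set $X_u=\{v:u\preceq v\}$ are intersections of at most $n$ members of $\cS$. Every nonempty upward closed set is a union of at most $n$ sets $X_u$. It follows that $e\le n^{-3}$ everywhere.

For $u\parallel v$, equation \eqref{eq:submod} applied to $X_u$ and $X_v$ gives $w_{uv}\le n^{-3}$. For $u$ in a class $A$, comparing $X_u$ with $X_u\setminus A$ gives $|h_A|\le n^{-3}+(n^2/4)n^{-3}<1$. This contradicts the assumption on the coefficients.
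\end{proof}

Our second tool limits the behavior of a minimum cut on a region not much wider than the bandwidth. Put
\[q=\lceil18\log_2n\rceil,\qquad Q=\binom{q+D}{D},\qquad P=(n+1)^Q.\]
The polynomials of degree at most $q$ on $\R^D$ form a vector space of dimension $Q$. By Sauer's lemma \cite{ab}, they produce at most $P$ patterns of nonzero signs on any set of at most $n$ points.

\begin{lemma}\label{lem:poly}
Let $s$ be a minimum cut of $G(\sigma)$, and let $C\subseteq U$ have diameter at most $2\sigma\sqrt{\ln n}$. There is a polynomial $p$ of degree at most $q$ with $s_up(u)>0$ for all $u\in C$.
\end{lemma}

\begin{proof}
Let $g(x)=\sum_{v\in V}s_ve^{-t|x-v|^2}$. By \eqref{eq:flip} with $A=\{u\}$, and since the term $v=u$ contributes $s_u$, we have $s_ug(u)\ge1$ on $U$. Let $p$ be the Taylor polynomial of $g$ of degree $q$ at some $x_0\in C$.

For $u\in C$, the function $\zeta\mapsto g(x_0+\zeta(u-x_0))$ extends to an entire function. On $|\zeta|\le2$ its modulus is at most $n\exp(t|u-x_0|^2(\operatorname{Im}\zeta)^2)\le n^{17}$. By Cauchy's estimate its $m$th Taylor coefficient is at most $n^{17}2^{-m}$. Setting $\zeta=1$ gives $|g(u)-p(u)|\le n^{17}2^{-q}<1$.
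\end{proof}

\section{Data-driven bandwidth selection in fixed dimension}

We give matching upper and lower bounds for polynomial spread, then remove the restriction on the spread, and finally derive sample complexity bounds. The three main proofs are sketched here and given in full in the appendices.

\subsection{Pseudodimension bounds for bounded spread}

\begin{theorem}\label{thm:upper}
The pseudo-dimension of $\h_\sigma(D,\Phi)$ is
\[O\Big(\sqrt{19^D\,Q\,n\log2\Phi}\;\log^{3/2}n\Big),\]
with an absolute implied constant. For fixed $D$ this is $O\big(\sqrt{n\log2\Phi}\,(\log n)^{(D+3)/2}\big)$.
\end{theorem}

\begin{proof}[Proof Sketch]
We give a short description of every labeling that is a minimum cut at some bandwidth. A decoder works through the distance scales in increasing order, using Lemma \ref{lem:round} to fix labels and to order and merge points. If each merged class has at most $k$ points near it, the rounded weights are determined by $O(k\log n)$ bits of information about $\sigma$. The label of any other class is predicted by a vote of the regions it meets, and the description lists only the wrong predictions. Each region has few possible labelings: at the first scale by Lemma \ref{lem:poly}, and afterwards because its undecided points are totally ordered. This limits the mistakes to $\tilde O(n/k)$ per scale, and we choose $k$ to balance the two costs. See Appendix \ref{app:upper}.
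\end{proof}

\begin{remark}
If $D=o(\log n)$ then $19^DQ=n^{o(1)}$, so for polynomial spread the bound is $n^{1/2+o(1)}$. Any linear lower bound with polynomial spread therefore needs dimension $\Omega(\log n)$.
\end{remark}

\begin{theorem}\label{thm:three}
There are $\lfloor\sqrt{n/500}\rfloor$ strongly shattered instances in $\R^3$ of spread at most $2n$. Hence the pseudo-dimension of $\h_\sigma(D,\Phi)$ is $\Omega(\sqrt n)$ for all $D\ge3$ and $\Phi\ge2n$.
\end{theorem}

\begin{proof}[Proof Sketch]
We store $N$ bits in the digits of $t$. Each bit is carried by two oppositely labeled wires of closely spaced points. Three labeled points pull on a wire in proportion to $t-1$, and contacts with earlier wires subtract the digits that have already been read. The sign of what remains is the next digit. In $\R^3$ all contacts can be made with $O(N^2)$ points. See Appendix \ref{app:three}.
\end{proof}

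\subsection{Nearly linear pseudodimension for unrestricted spread}

\begin{theorem}\label{thm:spread}
Let $h\ge1$ and $a\ge2$ be integers, and let $n\ge45ha^{h+1}$. There are $a^h$ strongly shattered instances in $\R^{3h+3}$. Hence for fixed $D\ge6$ the pseudo-dimension of $\h_\sigma(D,\infty)$ is $\Omega(n^{1-1/\lfloor D/3\rfloor})$.
\end{theorem}

\begin{proof}[Proof Sketch]
We replace each wire by a single point, a {\it sensor}, and place the sensors at geometrically increasing distances from the origin. A sensor would normally be dominated by the one just before it. We cancel this pull by an oppositely labeled image at exactly the same distance, and supply the desired pull by a second image.

Doing so separately for each pair of sensors would again take order $N^2$ points. Instead we index the sensors by the leaves of an $a$-ary tree of depth $h$, and arrange that one image serves an entire subtree while having negligible effect on the other later sensors. The leaves after a given one form at most $ha$ subtrees, so each bit costs $O(ha)$ points. See Appendix \ref{app:spread}.
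\end{proof}

\subsection{Sample complexity}

Let $T(\epsilon)$ be the least number of training instances with which some learner achieves expected loss within $\epsilon$ of the best bandwidth, for every distribution on the allowed instances.

\begin{theorem}\label{thm:samples}
Let $0<\epsilon\le1/32$ and fix $D$. If $D\ge3$ and $2n\le\Phi\le n^{O(1)}$, then $T(\epsilon)=\tilde\Theta(\sqrt n/\epsilon^2)$. If $D\ge6$ and $\Phi=\infty$, then $T(\epsilon)=\Omega(n^{1-1/\lfloor D/3\rfloor}/\epsilon^2)$.
\end{theorem}

\begin{proof}
For a class of $[0,1]$-valued losses of pseudo-dimension $d$, empirical risk minimization has expected excess loss $O(\sqrt{d/T})$ on $T$ samples \cite{lls}. With Theorem \ref{thm:upper} this gives the upper bound.

For the lower bounds we use the standard hypercube argument on $N$ strongly shattered instances. Put $\gamma=16\epsilon$ and choose $b\in\{\pm1\}^N$ uniformly. A sample is a uniformly chosen $X_i$, whose target labels all equal $b_i$ with probability $(1+\gamma)/2$ and all equal $-b_i$ otherwise. If $m_i(\sigma)\in[-1,1]$ is the average predicted label on $X_i$, the expected loss of $\sigma$ is
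\[\frac12-\frac{\gamma}{2N}\sum_ib_im_i(\sigma).\]
At $\sigma_b$ this is at most $1/2-\gamma/4$.

Flipping $b_i$ changes the law of $T$ samples by KL divergence at most $3T\gamma^2/N$. By Pinsker's inequality, the output $\hat\sigma$ of any learner satisfies $\mathbb E[b_im_i(\hat\sigma)]\le\gamma\sqrt{3T/(2N)}$. For $T\le N/(24\gamma^2)$ this is at most $1/4$. The expected excess loss, averaged over $b$, is then at least $\gamma/8=2\epsilon$. Now apply Theorems \ref{thm:three} and \ref{thm:spread}.
\end{proof}

\section{Extension to nearest neighbor graphs}\label{sec:knn}

Sharma and Jones \cite{sj} keep a Gaussian edge only if each endpoint is among the $k$ nearest neighbors of the other, and learn $\sigma$ together with $k\le K$. Their Theorem 4.1 states that the pseudo-dimension for the min-cut objective is $O(K+\log n)$. Our construction is a counterexample.

\begin{theorem}\label{thm:knn}
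For every $k\ge200$, Theorem \ref{thm:three} also holds for the mutual $k$-nearest neighbor graph with Gaussian weights.
\end{theorem}

\begin{proof}
In Appendix \ref{app:three}, the points are at least $0.9R$ apart for large $R$. Edges longer than $2.1R$ enter that proof only through upper bounds on their weights, so deleting any of them leaves it valid. By volume, a ball of radius $2.1R$ contains at most $(2.55/0.45)^3<200$ points. So every edge of length at most $2.1R$ is kept.
\end{proof}

The argument in \cite{sj} assumes that when a node changes its label, there is a tie among the edges at that node. In our instances an entire wire changes at once, and the tie involves all the edges that leave the wire.

\section*{Appendix}
\appendix

\section{The upper bound}\label{app:upper}

This appendix proves Theorem \ref{thm:upper}. Fix an instance, and let $Z$ be the number of labelings that are minimum cuts for at least one bandwidth. By the Fact, the costs of two labelings either agree for all $t$ or agree at fewer than $n^2$ values. So the loss is constant between at most $Z^2n^2$ breakpoints. If $N$ instances are pseudo-shattered and $Z$ is the largest of their counts, then $2^N\le2NZ^2n^2+1$, and hence $N=O(\log Z+\log n)$. It therefore suffices to prove the stated bound for $\log Z$. Since $Z\le2^n$, we may assume $Q\le n$.

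Let $\delta$ be the smallest distance in the instance. Put $I=\lceil\log_2\Phi\rceil+1$ and $\rho_i=2^i\delta$ for $0\le i\le I$, so that the diameter is at most $\rho_I/2$. Let $k$ be a positive integer, chosen at the end.

Let $s^*$ be a minimum cut at bandwidth $\sigma$. If $\rho_I<4\sigma\sqrt{\ln n}$, Lemma \ref{lem:poly} applies to all of $U$, so at most $P$ labelings arise in this case. Otherwise let $i_0$ be the least index with $\rho_{i_0}\ge4\sigma\sqrt{\ln n}$. We describe a procedure that recovers $s^*$, and then count the information it uses. All choices left unspecified are made by fixed rules.

\subsection{The reconstruction procedure}

The state consists of a set of {\it frozen} points with known labels, and a preorder $\preceq$ on the remaining {\it active} points. A labeling is {\it admissible} if it agrees with the frozen labels and is monotone on the active points. We maintain that $s^*$ is admissible. Initially $L$ is frozen and distinct active points are incomparable. When points are frozen, the preorder is restricted to those that remain.

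For a class $A$ and a point $v\notin A$, define $\chi_A(v)$ as follows. If $v$ is frozen, it is the label of $v$. If $v$ is active, it is $+1$, $-1$ or $0$ according as $v$ is above, below or incomparable to $A$. With $z=(1+s)/2$, the cost of an admissible labeling is a constant plus
\begin{equation}\label{eq:cost}
E(z)=\sum_{\{u,v\}:\,u\parallel v}w(u,v)|z_u-z_v|-\sum_Ah_Az_A,
\qquad h_A=\sum_{u\in A}\sum_{v\notin A}\chi_A(v)w(u,v).
\end{equation}
Indeed, $|z_u-z_v|=z_v-z_u$ when $u\preceq v$, and an edge from $u$ to a frozen point has a cost that is affine in $z_u$.

There is one phase for each $i=i_0,\dots,I$. In phase $i$ put $\rho=\rho_i$, and let $\tilde h_A$ be the part of the sum $h_A$ that comes from pairs at distance at most $\rho$. Then
\begin{equation}\label{eq:trunc}
|h_A-\tilde h_A|\le n^2e^{-t\rho^2}.
\end{equation}
Call a class $A$ {\it heavy} if more than $k$ points of $V$, counting those of $A$, are within distance $\rho$ of $A$. While active points remain, perform the first step that applies.
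\begin{enumerate}
\item[(a)] If there is a heavy class, freeze it with its label in $s^*$.
\item[(b)] Let $M$ be the largest of the numbers $|\tilde h_A|$ and of the weights $w(u,v)$ with $u\parallel v$. If $M<n^{11}e^{-t\rho^2}$, end the phase.
\item[(c)] Round the numbers $\tilde h_A/M$ and $w(u,v)/M$ toward zero to multiples of $n^{-9}$, and apply Lemma \ref{lem:round} to the function $\hat E$ with these coefficients. In the first alternative, freeze $u$ with its constant value. In the second, add $u\preceq v$ and take the transitive closure.
\end{enumerate}

In step (c) some coefficient has absolute value $1$, so the lemma applies. By \eqref{eq:trunc}, each of the at most $n^2$ coefficients of $\hat E$ is within $2n^{-9}$ of the corresponding coefficient of $E/M$. Since $s^*$ minimizes $E$, it minimizes $\hat E$ to within $4n^{-7}\le n^{-5}$. So it belongs to $\cS$ and stays admissible. Steps (a) and (c) each freeze a point or add a relation, so every phase ends.

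At the end of a phase, incomparable active points satisfy $w(u,v)<n^{11}e^{-t\rho^2}$. Since $t\rho^2\ge16\ln n$, this gives $t|u-v|^2>t\rho^2-11\ln n\ge t\rho^2/4$. Thus
\begin{equation}\label{eq:chain}
\text{after phase $i$, active points at distance at most $\rho_i/2$ are comparable.}
\end{equation}
After phase $I$ the preorder is total, and $s^*$ is one of at most $n+1$ admissible labelings.

\subsection{The information used in steps (b) and (c)}

If $A$ is not heavy, then $\tilde h_A$, as a function of $t$, is determined by $i$ and a list of at most $k$ points, each marked as a member of $A$ or with a value of $\chi_A$. Let $\F$ consist of all functions that can be specified in this way, all weights $w(u,v)$, and the thresholds $n^{11}e^{-t\rho_i^2}$. This family depends only on the instance, and $|\F|\le(I+1)n^{O(k)}$.

Steps (b) and (c) are reached only when no class is heavy. Given the state, their outcomes are therefore determined by the signs of
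\[f\pm jn^{-9}f',\qquad f,f'\in\F,\quad j=0,1,\dots,n^9.\]
Each of these is an exponential sum with at most $n^2$ distinct exponents. By the Fact, their joint sign vector takes at most $n^{O(1)}|\F|^2=(I+1)^2n^{O(k)}$ values as $t$ varies. One such vector serves for the entire run.

\subsection{The information used in step (a)}

We predict the labels requested in step (a), and record only the mistakes.

At the start of a phase, choose a maximal subset of $V$ with pairwise distances at least $\rho/8$, and assign each point to its nearest chosen point. This partitions $V$ into {\it cells} of diameter at most $\rho/4$. Let $\mu(C)$ be the number of points within distance $\rho$ of the cell $C$. If $v$ is such a point, the center of $C$ is within $9\rho/8$ of $v$. By volume, at most $19^D$ centers are that close to $v$. Hence
\[\sum_C\mu(C)\le19^Dn.\]

Next we give each cell a list $\cV_C$ of at most $P$ labelings of its active points, one of which agrees with $s^*$.
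\begin{itemize}
\item In phase $i_0$, take the sign patterns of polynomials of degree at most $q$. If $i_0=0$, the cells are single points and both patterns occur. Otherwise $\rho<8\sigma\sqrt{\ln n}$, and Lemma \ref{lem:poly} applies to each cell.
\item In a later phase, the active points of a cell are pairwise comparable by \eqref{eq:chain}. Take their monotone labelings, of which there are at most $n+1$.
\end{itemize}

Suppose step (a) asks for the label of $A$. Each cell $C$ that meets $A$ selects a point $u\in A\cap C$, and votes with weight $\mu(C)$ for the more common label of $u$ in $\cV_C$. We predict the weighted majority. Once the true label is known, each voting cell deletes the members of its list that disagree with it at $u$.

Since $A$ is heavy, the voting cells have total weight more than $k$. After a mistake, cells of total weight at least $k/2$ lose at least half of their lists. The potential $\sum_C\mu(C)\log_2|\cV_C|$ starts at no more than $19^Dn\log_2P$ and never increases. It stays nonnegative because the restriction of $s^*$ is never deleted. So the number of mistakes over all phases is at most
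\[m=\frac{2(I+1)\,19^Dn\log_2P}{k}.\]
There are at most $n$ predictions, since each freezes a point. The set of positions of the mistakes therefore has at most $(n+1)^m$ possible values.

\subsection{Counting}

By induction on the steps, the whole run is determined by $i_0$, the sign vector, and the positions of the mistakes. One of at most $n+1$ final choices then determines $s^*$. Therefore
\[Z\le P+(I+1)^3\,n^{O(k)}\,(n+1)^{m+1}.\]
Take $k=\big\lceil\sqrt{19^DQn(I+1)\log_2n}\,\big\rceil$. Then $m=O(k)$, $\log(I+1)=O(k)$ and $Q\le k$, so $\log Z=O(k\log n)$. This proves Theorem \ref{thm:upper}.\qed

\section{The lower bounds}

Both constructions encode $b\in\{\pm1\}^N$ by the bandwidth with
\[t=1+\eta\tau,\qquad\tau=\sum_{i=1}^Nb_i2^{-i},\]
where $0<\eta\le1/2$ is small. The remainder $r_j=\tau-\sum_{i<j}b_i2^{-i}$ reveals the $j$th bit, because
\begin{equation}\label{eq:digit}
b_jr_j\ge2^{-j}-\sum_{i=j+1}^N2^{-i}=2^{-N}.
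\end{equation}
For each $j\le N$ and $c\in\{\pm1\}$ we build a group of unlabeled points that receives the label $cb_j$ in every minimum cut.

The basic construction will have $n_0\le n/5$ points. The instance $X_i$ is obtained by adding $n-n_0$ {\it padding} points to the group $(i,+1)$. At least $4/5$ of its unlabeled points then receive the label $b_i$, which gives strong shattering.

\subsection{Proof of Theorem \ref{thm:three}}\label{app:three}

Let $N=\lfloor\sqrt{n/500}\rfloor\ge1$. We fix $n$ and let a scale $R$ tend to infinity; all asymptotic notation in this proof refers to that limit. Put
\[\eta=e^{-R^2/2},\qquad\gamma=2^{-N-1},\qquad\beta_j=\gamma^je^{-4R^2}.\]

{\it Construction}: Coordinates are given in units of $R$. Number the pairs $(j,c)$ by $m=1,\dots,2N$. The {\it wire} $m$ contains the unlabeled points
\[(x,10m,0)\ \text{ and }\ (10m,x,3)\quad(x=0,1,\dots,20N),\qquad(10m,10m,1),\quad(10m,10m,2).\]
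So it consists of a row, a column at a greater height, and a link between them.

Let $m$ be the wire $(j,c)$. For each $i<j$, let $m'$ be the wire $(i,-c)$. Add to wire $m$ one point directly below the point $(10m',10m,3)$ of wire $m'$, at squared distance
\[\ln(2^i/\beta_j)=4R^2+O(1)\]
from it. We call this pair a {\it contact}. The new point is at $(10m',10m,1+o(1))$.

Put $\alpha_j=\ln(\eta\ln2/\beta_j)=3.5R^2+O(1)$. Place three labeled points near the end $u_m=(0,10m,0)$ of the row. One has label $c$ and lies at squared distance $\alpha_j$ from $u_m$, in the direction $(-1,0,0)$. Two have label $-c$ and lie at squared distance $\alpha_j+\ln2$, in the directions $(0,\pm1,0)$.

This uses $n_0\le2N(40N+7)+N^2\le100N^2\le n/5$ points. The padding of $X_i$ continues the column of the wire $(i,+1)$ through $x=-1,-2,\dots$. All distances are at least $(1-o(1))R$ and at most $(n+50N)R$, so the spread is at most $2n$.

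{\it Analysis}: Each wire is connected by edges of length $(1+o(1))R$. The edges that leave wire $m$ are of three kinds:
\begin{itemize}
\item the edges from $u_m$ to its three labeled points, of squared length $(3.5+o(1))R^2$;
\item the contacts, of squared length $(4+o(1))R^2$;
\item all others, of squared length at least $(4.5-o(1))R^2$.
\end{itemize}
Cutting one connecting edge costs more than cutting all the edges that leave the wire. So every minimum cut is constant on every wire.

We show by induction on $j$ that wire $(j,c)$ has label $cb_j$. Since $\eta R^2\to0$, an edge of squared length $\lambda=O(R^2)$ has weight $(1+o(1))e^{-\lambda}$. The three labeled points contribute
\[c\,e^{-t\alpha_j}\big(1-2^{1-t}\big)=c\beta_j\big(\tau+o(1)\big)\]
to the pull on the wire. By induction, the contacts with earlier wires contribute $-c\beta_j\big(\sum_{i<j}b_i2^{-i}+o(1)\big)$. The contacts with later wires have total weight $(1+o(1))2^{-j}\sum_{j'>j}\beta_{j'}\le\gamma\beta_j$. All other edges have total weight $o(\beta_j)$.

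The pull divided by $\beta_j$ is therefore within $2^{-N-1}+o(1)$ of $cr_j$. For large $R$, \eqref{eq:flip} and \eqref{eq:digit} show that the wire has label $cb_j$. There are finitely many $b$, $i$ and $j$, so one value of $R$ works for all of them.\qed

\subsection{Proof of Theorem \ref{thm:spread}}\label{app:spread}

Let $N=a^h$. We allow points to coincide during the construction, and separate them at the end.

{\it Parameters}: Put $\Lambda=-\ln(\eta\ln2)$. As $\eta\to0$ we have $e^{t\Lambda}(1-2^{1-t})\to\tau$. Fix $\eta$ so small that, for every $b$,
\begin{equation}\label{eq:eta}
\big|e^{t\Lambda}(1-2^{1-t})-\tau\big|+\sum_{k=1}^N\big|2^{-kt}-2^{-k}\big|\le2^{-N-2}.
\end{equation}
Then fix $R$ with $R^2\ge\Lambda+N$ and $n^2e^{-R^2/2}\le2^{-N-2}$. Let
\[\Gamma=8ha^2\ge32,\qquad R_k=\Gamma^{20k}R\quad(0\le k\le N).\]

{\it Blocks}: Identify $1,\dots,N$ with the strings $(j_1,\dots,j_h)\in\{0,\dots,a-1\}^h$ in lexicographic order. A {\it block} $B$ of depth $\ell\in\{1,\dots,h\}$ is the set of indices with a given prefix $(B_1,\dots,B_\ell)$. Let $m_\ell(j)\le j$ be the least index in the block of depth $\ell$ that contains $j$.

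For $0\le k\le N$, the set $\{k+1,\dots,N\}$ has a partition $\cB_k$ into at most $ha$ blocks. For $k=0$, take the blocks of depth one. For $k\ge1$, group the later indices by the first position at which they differ from $k$ and by their digit there.

{\it Sensors}: Write $\R^{3h+3}$ as the orthogonal sum of $\R^{2h+1}$ and the span of orthonormal vectors $e,g,f_1,\dots,f_h$. Let $\theta_j=(1,j_1,j_1^2,\dots,j_h,j_h^2)\in\R^{2h+1}$. The {\it sensors} are
\[p_j^c=R_j\,(c\,\Gamma e+\theta_j)+\sum_{\ell=1}^hR_{m_\ell(j)}f_\ell,\qquad1\le j\le N,\quad c\in\{\pm1\}.\]
They are orthogonal to $g$. The part of $p_j^c$ orthogonal to $e$ has norm at most $(1+ha^2+h)R_j\le\Gamma R_j/2$. Consequently
\begin{equation}\label{eq:norms}
\Gamma^2R_j^2\le|p_j^c|^2\le\tfrac54\Gamma^2R_j^2,\qquad\ip{p_k^{-c}}{p_j^{c}}<0\quad\text{for all }j,k.
\end{equation}

For a block $B$ of depth $\ell$ and a sign $c$, expanding the squares below gives a vector $\nu(B,c)\in\R e\oplus\R^{2h+1}$, of norm at most $1+ha^2\le\Gamma$, such that for all $j$ and $c'$,
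\[\ip{\nu(B,c)}{c'\Gamma e+\theta_j}=-\frac{1-cc'}2-\sum_{i\le\ell}(j_i-B_i)^2.\]
Thus
\begin{equation}\label{eq:normal}
\ip{\nu(B,c)}{p_j^{c'}}=0\ \text{ if $j\in B$ and $c'=c$},\qquad\ip{\nu(B,c)}{p_j^{c'}}\le-R_j\ \text{ otherwise}.
\end{equation}

For a sensor $p$ define
\[\pi_p(x)=|x-p|^2-|p|^2=|x|^2-2\ip xp.\]
The pull on $p$ is a positive multiple of $\sum_{x\ne p}s_xe^{-t\pi_p(x)}$. Say that $x$ is {\it hidden} from $p$ if $\pi_p(x)\ge R^2$. All our points will have norm at least $R$. So $x$ is hidden from $p$ whenever $\ip xp\le0$ or $|x|\ge3|p|$.

\begin{lemma}\label{lem:image}
Let $0\le k<N$, $B\in\cB_k$, $c\in\{\pm1\}$ and $|\lambda|\le R^2$. Let $y=0$, or let $y=p_k^c$ with $k\ge1$. There is a point $x=x_k(B,c,y,\lambda)$ such that
\begin{enumerate}
\item[(i)] $\pi_p(x)=\pi_p(y)+\lambda$ for all $p=p_j^c$ with $j\in B$;
\item[(ii)] $x$ is hidden from every other sensor $p_j^{c'}$ with $j>k$;
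\item[(iii)] $x$ has $g$-coordinate $-3c\Gamma^6R_k$, and its part orthogonal to $g$ has norm at most $2\Gamma^4R_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\ell$ be the depth of $B$. For $0\le\mu\le R_k$, consider
\[x=y+\Gamma^3R_k\,\nu(B,c)-3c\Gamma^6R_k\,g+\mu f_\ell.\]
Property (iii) follows from the triangle inequality. For a sensor as in (ii), \eqref{eq:norms} and \eqref{eq:normal} give
\begin{equation}\label{eq:hide}
\ip x{p_j^{c'}}\le\big(\tfrac54\Gamma^2-\Gamma^3+1\big)R_kR_j<0.
\end{equation}
For a sensor $p$ as in (i),
\[\pi_p(x)-\pi_p(y)=|x|^2-|y|^2-2\mu R_{\min B},\]
which does not depend on $p$. At $\mu=0$ this exceeds $R^2$. At $\mu=R_k$ it is at most $(16\Gamma^{12}-2\Gamma^{20})R_k^2<-R^2$, because $\min B>k$. So it equals $\lambda$ for some $\mu$ in between.
\end{proof}

{\it Construction}: Level $0$ consists of the labeled points. For each $B\in\cB_0$ and each $c$, place one point with label $c$ at $x_0(B,c,0,-\Lambda)$, and two points with label $-c$ at $x_0(B,c,0,\ln2-\Lambda)$.

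Level $k\ge1$ consists of the two groups $(k,c)$. The group $(k,c)$ contains:
\begin{itemize}
\item the sensor $p_k^c$;
\item the {\it relay} $z_k^c=p_k^c+\Gamma^3R_k\,\nu(\{k\},c)+c\Gamma^6R_k\,g$;
\item a {\it cluster}, with two points for each $B\in\cB_k$: the {\it canceler} $x_k(B,-c,p_k^{-c},0)$ and the {\it signal} $x_k(B,-c,0,k\ln2)$.
\end{itemize}
This uses $n_0\le6a+N(4+4ha)\le9ha^{h+1}\le n/5$ points. The padding of $X_i$ is added to the cluster of the group $(i,+1)$, at the position $\Gamma^3R_i\,\nu(\{i\},+1)+3\Gamma^6R_i\,g$.

The calculation \eqref{eq:hide} shows that relays and padding points are hidden from all sensors of higher levels. In the group $(k,c)$, the sensor, relay and cluster have $g$-coordinates $0$, $c\Gamma^6R_k$ and $3c\Gamma^6R_k$, and their parts orthogonal to $g$ have norm at most $2\Gamma^4R_k$. Every point of level $k\ge0$ has norm between $\Gamma R_k$ and $4\Gamma^6R_k$.

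{\it Analysis}: Fix a minimum cut. We show by induction on $j$ that the group $(j,c)$ has label $cb_j$, treating its three parts in turn. Recall that $t\ge1/2$.

{\it The sensor $p=p_j^c$.} The other sensor of level $j$ is hidden from $p$ by \eqref{eq:norms}. All remaining points of levels $j$ and higher are hidden because their norms are at least $3|p|$.

For $0\le k<j$, exactly one block $B\in\cB_k$ contains $j$. If $k\ge1$, all points of level $k$ are hidden from $p$ except possibly three: the sensor $p_k^c$, and the canceler and signal for $B$ in the group $(k,-c)$. The first two have opposite labels by induction and equal values of $\pi_p$ by Lemma \ref{lem:image}, so their contributions cancel exactly. The signal contributes $-cb_k2^{-kt}$. At level $0$, all points are hidden except the three placed for $B$ and $c$, and these contribute $c\,e^{t\Lambda}(1-2^{1-t})$.

The hidden points contribute at most $ne^{-R^2/2}$ in absolute value. By \eqref{eq:eta},
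\[\Big|\sum_{x\ne p}s_xe^{-t\pi_p(x)}-cr_j\Big|\le2^{-N-1}.\]
By \eqref{eq:flip} and \eqref{eq:digit}, the sensor has label $cb_j$.

{\it The relay $z=z_j^c$.} Put $u=z-p$. Then $|u|\le1.1\Gamma^6R_j$, and \eqref{eq:normal} gives $\ip up=0$ and $\ip u{p_j^{-c}}\le0$. We claim that $|z-x|^2\ge|u|^2+R^2$ for every point $x$ other than $z$ and $p$.
\begin{itemize}
\item For $x=p_j^{-c}$, we have $|z-x|^2\ge|u|^2+|p-x|^2=|u|^2+4\Gamma^2R_j^2$.
\item For $x$ of a lower level, we have $|x|\le4\Gamma^{-14}R_j$ and $|z|\le2\Gamma^6R_j$. Hence
\[|z-x|^2\ge|u|^2+|p|^2-2|z||x|\ge|u|^2+(\Gamma^2-16\Gamma^{-8})R_j^2.\]
\item Every other $x$ is at distance at least $2\Gamma^6R_j$ from $z$, by its $g$-coordinate at level $j$ and by its norm at higher levels.
\end{itemize}
So the edge from $z$ to $p$ outweighs all other edges at $z$ together, and the relay has the label of the sensor.

{\it The cluster.} Each cluster point is within $2.1\Gamma^6R_j$ of the relay. It is at distance at least $2.9\Gamma^6R_j$ from every other point outside the cluster. Suppose that some cluster points disagree with the relay, and flip all of them. No edge inside the cluster, or between the cluster and the relay, is then cut. The edges to the relay save at least $e^{-t(2.1\Gamma^6R_j)^2}$. The other edges add at most $n^2e^{-t(2.9\Gamma^6R_j)^2}$, which is smaller. This contradicts minimality and completes the induction.

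Thus each $X_i$ has a unique minimum cut, of the required form, at each of the $2^N$ bandwidths. Costs are continuous in the positions, so a sufficiently small perturbation makes the points distinct and preserves all these cuts. This gives $a^h$ strongly shattered instances.

For the last assertion of the theorem, take $h=\lfloor D/3\rfloor-1$ and $a=\lfloor(n/(45h))^{1/(h+1)}\rfloor$.\qed

\end{document}
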